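\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathcal{T}_N}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ch}{\widehat{C}_N}
\newcommand{\mb}{\bar{m}_N}
\newcommand{\vt}{\vartheta}
\newcommand{\vs}{\vartheta^{\star}_N}
\newcommand{\vh}{\widehat{\vartheta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pto}{\xrightarrow{p}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Exact Fixed Points and Finite Termination of Curvature-Calibrated Quasi-Bayesian Updating}
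\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Curvature-calibrated quasi-Bayesian updating repeatedly re-estimates the weighting matrix of a moment quasi-posterior at the current quasi-posterior mean. The update is known to be a local contraction with modulus $O_p(N^{-1/2})$ when the estimated weight is Lipschitz in the parameter. We extend this theorem to discontinuous moments, such as those of instrumental variable quantile regression. The update is then no longer a contraction. Nevertheless, with probability approaching one, it has exactly one fixed point, and that point attracts every starting value. Under standard identification conditions this holds on the whole of a compact convex parameter space. For step-function moments, the iteration reaches the fixed point exactly after four updates. A compound Poisson limit for the third iterate shows that four cannot be replaced by three. For smooth moments we find the limit law of the contraction modulus. The order $N^{-1/2}$ is attained under overidentification and improves to $N^{-1}$ under exact identification.
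\end{abstract}

\section{Introduction}

A moment quasi-posterior replaces the log likelihood in Bayes' rule by a quadratic form in sample moments \citep{CH03}. Since it is summarized by integration, the criterion need not be smooth. This makes it attractive for instrumental variable quantile regression \citep{CH05} and for moments based on simulated frequencies \citep{McF89,PP89}. Its credible sets have correct asymptotic coverage when the weighting matrix estimates the inverse covariance of the moments. That covariance must be evaluated at some parameter value.

\citet{Tan26a} proposed choosing this value self-consistently. Curvature-calibrated quasi-Bayesian (CCQB) updating estimates the covariance at a candidate center, forms the associated quasi-posterior, and takes its mean as the next center. Theorem~2.1 of that paper shows that the update is a contraction near the true parameter, with modulus $O_p(N^{-1/2})$, and that the quasi-posterior at the fixed point is calibrated to first order.

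Three questions remain. First, the theorem requires the estimated weight to be Lipschitz in the parameter. With indicator moments the update is a step function, so neither Banach's nor Brouwer's theorem applies, and a single jump of order $1/N$ in the weight can remove the fixed point altogether. Second, the theorem is local, and it assumes quasi-posterior moment bounds and a Gaussian approximation. Third, its modulus is only an upper bound.

This paper addresses all three. We allow the covariance estimate to jump across $O(N)$ data-dependent surfaces. We prove that an exact fixed point still exists, is unique, and is calibrated. When the weight is an inverse sample covariance, each update still reduces the distance to the fixed point by a factor $O_p(N^{-1/2})$. The earlier theorem is the special case with no surfaces. If the covariance estimate is a step function, all starting values reach the fixed point \emph{exactly} after four updates, with probability approaching one. This also holds for Newey--West weights with bandwidth $o(N^{1/4})$.

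We then derive the quasi-posterior conditions from standard assumptions on the sample moments, which makes the result global, and we show that the rates are sharp. For smooth moments, the modulus multiplied by $\sqrt N$ has an explicit limit law. Under exact identification, the modulus multiplied by $N$ converges to an explicit constant. For step moments, we obtain the joint limit law of the first three iterates. In a quantile example it gives a closed form for the limiting probability that the fourth update is needed.

The main difficulty is to keep the center away from the jumps. The surfaces are about $1/N$ apart, and the observation that defines a surface also moves the center by about $1/N$. A direct leave-one-out approximation is therefore too coarse. We show that moving a surface a \emph{short} distance moves the center by only $o(1/N)$, because the surface sweeps out little quasi-posterior mass. Consequently, the values of an observation that put its surface close to the center form a set of small diameter.

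The closest work besides \citet{Tan26a} concerns the iterated generalized method of moments (GMM) of \citet{HHY96}. \citet{DS05} develop a general theory of asymptotic contractions. \citet{HL21} and \citet{Bra26} prove contraction for iterated GMM under mild misspecification, using differentiable moments. The gain of a power of $N$ per iteration in smooth problems is studied by \citet{Rob88}. The derivative of a GMM estimator with respect to the point at which its weight is evaluated underlies the variance correction of \citet{Win05}; the matrix $B_z$ below is its limiting form.

For iterations that involve indicators, \citet{JN13} and \citet{Jiao26} characterize fixed points through first-order stochastic expansions. \citet{KW21} give contraction conditions for a population map in instrumental variable quantile regression. \citet{Tan26b} calibrates a scalar learning rate for nonsmooth convex losses, without establishing uniqueness of the sample root or convergence of the multistep iteration. Our conclusions concern exact solutions of the sample equation and require control at scale $1/N$. They rest on the stability of quasi-posterior means under perturbations of the moments, a property emphasized in another setting by \citet{AM22}.

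Section~\ref{sec:method} describes the framework and states the theorems. Section~\ref{sec:examples} works through three examples, and Section~\ref{sec:conclusion} discusses limitations. Formal conditions and all proofs are in the Appendix.

\section{Method}\label{sec:method}

\subsection{Moment quasi-posteriors and the calibration map}

Let $m_i(\theta)\in\mathbb R^K$, $i=1,\dots,N$, be moment functions of $\theta\in\Theta\subset\mathbb R^J$, where $K\ge J$ are fixed. Write $\mb(\theta)$ for their average and $g(\theta)=\E\,m_i(\theta)$. We assume throughout that $g(\theta_0)=0$ and that $G_0=Dg(\theta_0)$ has full column rank. Let $C(\theta)$ be the covariance, or long-run covariance, of the moments, and let $\Ch(\theta)$ be a symmetric estimator of it. Norms are Euclidean or induced by Euclidean norms.

Given a prior density $\pi$ and a positive definite matrix $W$, the quasi-posterior is
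\[
\Pi^W(d\theta)\propto\exp\Big\{-\frac N2\,\mb(\theta)^\top W\mb(\theta)\Big\}\pi(\theta)\,d\theta .
\]
Its expectation operator is $\E_W$ and its mean is $\mu_N(W)$. The law of $\sqrt N\{\theta-\mu_N(W)\}$ under $\Pi^W$ is denoted by $\mathsf Q_N^W$. The CCQB map and its iterates are
\[
\T(\vt)=\mu_N\{W_N(\vt)\},\qquad W_N(\vt)=\Ch(\vt)^{-1},\qquad \vt^{(s)}=\T^s(\vt^{(0)}).
\]
Starting values range over a compact convex set $\U\subset\Theta$ that has $\theta_0$ in its interior. Put
\begin{gather*}
C_0=C(\theta_0),\qquad W_0=C_0^{-1},\qquad V_0=(G_0^\top W_0G_0)^{-1},\qquad \xi_N=\sqrt N\,\mb(\theta_0),\\
A(W)=(G_0^\top WG_0)^{-1}G_0^\top W,\qquad A_0=A(W_0).
\end{gather*}
The letter $\xi$ always denotes an $\mathcal N(0,C_0)$ vector. We abbreviate ``with probability approaching one'' to w.p.a.1.

\subsection{Discontinuous weights}

We model jumps through indicators
\[
I_i(\theta)=\one\{Y_i\le h_i(\theta)\},\qquad i=1,\dots,n,\qquad n=O(N).
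\]
The $Y_i$ are continuously distributed components of the sample, and the smooth functions $h_i$ may depend on the rest of the sample. The number of surfaces that separate two centers is
\[
\nu_N(\vt,\vt')=\sum_{i=1}^n|I_i(\vt)-I_i(\vt')|.
\]
In place of Lipschitz continuity, we require
\begin{equation}\label{eq:jump}
\|\Ch(\vt)-\Ch(\vt')\|\le L_Nb_N\Big\{\|\vt-\vt'\|+\frac{\nu_N(\vt,\vt')}{N}\Big\},\qquad \vt,\vt'\in\U,
\end{equation}
where $L_N=O_p(1)$ and $1\le b_N=o(N^{1/4})$. For a sample covariance $b_N=1$, and for a kernel estimator one may take $b_N$ to be the bandwidth. We call $\Ch$ a \emph{step estimator} if $\Ch(\vt)=\Ch(\vt')$ whenever $\nu_N(\vt,\vt')=0$. In that case $\T$ takes finitely many values, so it is discontinuous unless it is constant.

Small jumps alone do not ensure a fixed point. Let $m_i(\theta)=D_i-\theta$ with independent $D_i\sim\mathcal N(1,1)$, and use a standard normal prior. Then $\mu_N(W)=\bar D\,NW/(1+NW)$, which is strictly increasing in $W$ when $\bar D>0$. Set $W_N(\vt)=1+1/N$ for $\vt<\mu_N(1)$ and $W_N(\vt)=1-1/N$ otherwise. This weight is uniformly consistent, yet $\T$ sends every point to the other side of the jump. Some control over the location of the jumps is thus needed.

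\subsection{Large-sample properties}

The first theorem uses two assumptions. Assumption~\ref{as:basic} contains quasi-posterior conditions of the kind imposed by \citet{Tan26a}. Assumption~\ref{as:jump} formalizes the jump structure. Neither requires independent observations.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:basic} and~\ref{as:jump} hold.
\begin{enumerate}
\item[(a)] There is $\rho_N=O_p(b_NN^{-1/2})$ such that, w.p.a.1, $\T$ maps $\U$ into itself, has exactly one fixed point $\vs$ in $\U$, and satisfies
\begin{equation}\label{eq:attract}
\|\T(\vt)-\vs\|\le\rho_N\|\vt-\vs\|\qquad\text{for all }\vt\in\U .
\end{equation}
If $n=0$, then $\T$ is w.p.a.1 a contraction on $\U$ with modulus $\rho_N$.
\item[(b)] The weight $W_N^\star=W_N(\vs)$ converges in probability to $W_0$, and
\begin{gather*}
\sqrt N(\vs-\theta_0)=-A_0\xi_N+o_p(1),\\
d_{\rm BL}\{\mathsf Q_N^{W_N^\star},\mathcal N(0,V_0)\}\pto0,\qquad N\Var_{W_N^\star}(\theta)\pto V_0,
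\end{gather*}
where $d_{\rm BL}$ is the bounded-Lipschitz distance. If $\xi_N\rightsquigarrow\xi$, then $\sqrt N(\vs-\theta_0)\rightsquigarrow\mathcal N(0,V_0)$.
\item[(c)] If $\Ch$ is a step estimator, then
\[
\Pr\big[\,W_N\{\T^3(\vt)\}=W_N^\star\ \text{ and }\ \T^4(\vt)=\vs\ \text{ for all }\vt\in\U\,\big]\to1 .
\]
If also $b_N=1$ and $\vt^{(0)}\pto\theta_0$, then $\vt^{(3)}=\vs$ w.p.a.1.
\end{enumerate}
\end{theorem}

Theorem~2.1 of \citet{Tan26a} follows from parts (a) and (b) with $n=0$, $b_N=1$, and $\U$ a small ball; see Remark~\ref{rem:compare}. Inequality \eqref{eq:attract} has no additive remainder, even though $\T$ may be discontinuous.

The second theorem replaces the quasi-posterior conditions by Assumption~\ref{as:prim}, which concerns identification and local linearity of the sample moments. The set $\U$ can then be any compact convex set on which $\Ch$ converges uniformly to a continuous positive definite limit. In particular, it can be $\Theta$ itself.

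For $z\in\mathbb R^K$ and a symmetric $K\times K$ matrix $S$, define
\[
F_z(\vt)=\big[A_0-A\{C(\vt)^{-1}\}\big]z,\qquad \mathsf L_z(S)=A_0SW_0(I_K-G_0A_0)z .
\]
When $C$ is differentiable, put $B_z=DF_z(\theta_0)$. Since $DA(W)[H]=(G_0^\top WG_0)^{-1}G_0^\top H\{I_K-G_0A(W)\}$, we have
\[
B_zu=\mathsf L_z\{DC(\theta_0)[u]\}.
\]
Let $\Lip(\T)$ be the smallest Lipschitz constant of $\T$ on $\U$.

\begin{theorem}\label{th:global}
Let Assumptions~\ref{as:basic}(1), \ref{as:jump}, and~\ref{as:prim} hold.
\begin{enumerate}
\item[(a)] All conclusions of Theorem~\ref{th:main} hold, with total variation distance in place of $d_{\rm BL}$.
\item[(b)] If $K=J$, $b_N=1$, and $\Ch$ is a step estimator, then w.p.a.1 $\T^3(\vt)=\vs$ for all $\vt\in\U$.
\item[(c)] Suppose that $\Ch$ and $C$ are continuously differentiable on $\U$, that $\sup_\U\|D\Ch-DC\|\pto0$, and that $\xi_N\rightsquigarrow\xi$. Then, for each fixed $\vt^{(0)}\in\U$ and $s\ge1$,
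\[
\sqrt N\Lip(\T)\rightsquigarrow\max_{\vt\in\U}\|DF_\xi(\vt)\|,\qquad
N^{s/2}(\vt^{(s)}-\vs)\rightsquigarrow B_\xi^{s-1}F_\xi(\vt^{(0)}).
\]
The first limit is almost surely positive unless $A\{C(\cdot)^{-1}\}$ is constant on $\U$.
\item[(d)] In the setting of (c), let $K=J$. Suppose that, on a closed ball about $\theta_0$, $\pi$ is $C^1$, the functions $\mb$ and $g$ are $C^2$, and $\mb\pto g$ in the $C^2$ norm. Let $\psi$ be the local inverse of $g$, let $\varpi=(\pi\circ\psi)\,|\det D\psi|$, and define the linear map
\[
\beta(S)=D\psi(0)\,S\,\nabla\log\varpi(0)+\frac12\sum_{j,k}S_{jk}\,\partial_j\partial_k\psi(0).
\]
Then
\[
N\Lip(\T)\pto\max_{\vt\in\U}\|D(\beta\circ C)(\vt)\| .
\]
In particular, $\sup_{\vt\in\U}\|\T^s(\vt)-\vs\|=O_p(N^{-s})$ for each $s\ge1$.
\end{enumerate}
\end{theorem}

The third theorem shows that four updates can be necessary. Consider independent and identically distributed $(X_i,Y_i)$ and moments
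\begin{equation}\label{eq:step}
m_i(\theta)=a(X_i)+d(X_i)\one\{Y_i\le h(X_i,\theta)\}.
\end{equation}
Let $P_X$ be the law of $X_i$, and let $f_0(x)$ be the conditional density of $Y_i$ at $h(x,\theta_0)$ given $X_i=x$. Put
\[
\dot h(x)=\nabla_\theta h(x,\theta_0),\qquad \Psi=ad^\top+da^\top+dd^\top,\qquad \Lambda(u)=\int f_0\,|\dot h^\top u|\,dP_X .
\]
Thus $\Psi(X_i)$ is the jump of $m_im_i^\top$ across the $i$th surface.

\begin{theorem}\label{th:poisson}
Let Assumption~\ref{as:step} hold. Then the standing hypotheses of Theorem~\ref{th:global} hold with $\U=\Theta$ and $b_N=1$, and $\Ch$ is a step estimator. Fix $\vt^{(0)}\in\Theta$, and set $u_1=F_\xi(\vt^{(0)})$ and $u_2=B_\xi u_1$. Given $\xi$, let $\mathcal P$ be a Poisson process with intensity measure $f_0|\dot h^\top u_2|\,dP_X$, and set
\[
S=\sum_{x\in\mathcal P}\operatorname{sgn}\{\dot h(x)^\top u_2\}\,\Psi(x),\qquad u_3=\mathsf L_\xi(S).
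\]
Then
\[
\big(N^{s/2}(\vt^{(s)}-\vs)\big)_{s=1,2,3}\rightsquigarrow(u_1,u_2,u_3)
\]
and
\begin{equation}\label{eq:three}
\E\,e^{-\Lambda(u_2)}\le\liminf_{N\to\infty}\Pr(\vt^{(3)}=\vs)\le\limsup_{N\to\infty}\Pr(\vt^{(3)}=\vs)\le\Pr(u_3=0).
\end{equation}
The upper bound is less than one unless $B_\xi^2u_1=0$ almost surely. The two bounds coincide if $\mathsf L_z\{\Psi(X_1)\}$ has no atoms for almost every $z$.
\end{theorem}

The first two limits are the same as in the smooth case. After two updates, only a Poisson number of surfaces separates the iterate from the fixed point, and the third iterate records their individual jumps. After three updates no separating surface remains.

\section{Examples}\label{sec:examples}

\subsection{Instrumental variable quantile regression with dependent data}

Let $m_i(\theta)=z_i[\tau-\one\{Y_i\le x_i^\top\theta\}]$, where $x_i$ and $z_i$ are bounded and $x_i$ contains an intercept. Consider the estimator of \citet{NW87},
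\[
\Ch=\frac1N\sum_{i,j}\Big(1-\frac{|i-j|}{b_N}\Big)_+(m_i-\mb)(m_j-\mb)^\top,\qquad b_N=o(N^{1/4}).
\]
Each row of kernel weights sums to at most $2b_N$. Changing the $m_i$ by amounts $\delta_i$ therefore changes $\Ch$ by at most a constant times $b_NN^{-1}\sum_i\|\delta_i\|$. This verifies parts (1) and (4) of Assumption~\ref{as:jump}, and the intercept gives part (2).

Part (3) is a bound on conditional densities. It holds, for instance, if $(Y_1,\dots,Y_N)$ is Gaussian given all regressors and instruments, with covariance eigenvalues bounded away from zero. Under the first-order conditions in Assumptions~\ref{as:basic}(1) and~\ref{as:prim}, CCQB then terminates w.p.a.1 after four updates, at the same point from every start in $\U$.

\subsection{A quantile with a control variate}

Let $\theta_0$ be the $\tau$-quantile of $Y$, and let $f_Y$ be the density of $Y$ at $\theta_0$. Let $X$ be bounded and atomless, with mean zero and variance one. Take
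\[
m_i(\theta)=(\tau-\one\{Y_i\le\theta\},\;X_i)^\top,\qquad \gamma(\theta)=\E[X\one\{Y\le\theta\}],
\]
and suppose that Assumption~\ref{as:step} holds. Here $G_0=(-f_Y,0)^\top$, $A\{C(\vt)^{-1}\}=-(1,\gamma(\vt))/f_Y$, and $W_0(I_2-G_0A_0)z=(0,z_2)^\top$. Hence
\[
F_z(\vt)=\frac{\gamma(\vt)-\gamma(\theta_0)}{f_Y}\,z_2,\qquad B_z=\frac{\gamma'(\theta_0)}{f_Y}\,z_2,\qquad \mathsf L_z\{\Psi(x)\}=\frac{xz_2}{f_Y}.
\]
It follows that $\Lambda(u_2)$ is $\omega$ times a squared standard normal variable, where
\[
\omega=\big|\gamma'(\theta_0)\{\gamma(\vt^{(0)})-\gamma(\theta_0)\}\big|/f_Y .
\]
The jumps are atomless, so Theorem~\ref{th:poisson} gives
\[
\Pr(\vt^{(3)}=\vs)\to(1+2\omega)^{-1/2},\qquad \Pr(\vt^{(4)}=\vs)\to1 .
\]
For a concrete case, let $X$ be uniform on $[-\sqrt3,\sqrt3]$, let $Y\mid X\sim\mathcal N(X,1)$, and let $\tau\ne1/2$. Then $\gamma$ is even, $\gamma'(\theta)$ has the sign of $\theta$, and $\theta_0\neq0$. Thus $\omega>0$ for every start other than $\pm\theta_0$.

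\subsection{Exactly identified linear models}

If $K=J$ and $g$ is affine, then $\psi$ is affine and
\[
\beta(S)=G_0^{-1}S\,G_0^{-\top}\nabla\log\pi(\theta_0).
\]
The leading effect of iteration therefore comes entirely from the slope of the prior. In scalar regression with independent data, $m_i(\theta)=x_i(y_i-x_i\theta)$, the function $C$ is quadratic with leading coefficient $\Var(x_i^2)$. The limit in Theorem~\ref{th:global}(d) is then positive whenever $\pi'(\theta_0)\ne0$ and $x_i^2$ is not constant. The order $N^{-1}$ is thus attained.

\section{Conclusion}\label{sec:conclusion}

The self-consistent CCQB center does not depend on continuity of the moments for its existence or uniqueness. With step moments it is reached exactly after four updates, and three do not suffice in general. With smooth moments the contraction modulus has sharp order $N^{-1/2}$ under overidentification and $N^{-1}$ under exact identification.

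These results are asymptotic. They assume correct specification, fixed dimensions, and bounded jumps. We have not shown that the three updates in Theorem~\ref{th:global}(b) are necessary. Exact termination refers to exactly computed means, and Section~\ref{sec:mc} gives a level of Monte Carlo accuracy at which a simulated iteration recovers the same weight.

\appendix
\part*{Appendix}
\section{Regularity conditions and proofs}

After listing the conditions, we prove a sensitivity inequality and use it to separate the center from the jumps. The three theorems follow in order. Sample spaces are standard Borel, and all statistics are jointly Borel in the data and the parameter, so the suprema below are universally measurable. The prior does not depend on the data. Objects that are defined only w.p.a.1 may be given arbitrary values elsewhere.

\subsection{Regularity conditions}

\begin{assumption}[Weights and quasi-posteriors]\label{as:basic}\leavevmode
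\begin{enumerate}
\item $C$ is continuous and positive definite on $\U$, and $\sup_\U\|\Ch-C\|\pto0$.
\item There is a compact convex set $\W$ of positive definite matrices whose interior, relative to the symmetric matrices, contains $C(\vt)^{-1}$ for every $\vt\in\U$. The measures $\Pi^W$, $W\in\W$, are proper, and
\[
R_N=\sup_{W\in\W}N^2\,\E_W\{\|\theta-\theta_0\|^4+\|\mb(\theta)\|^4\}=O_p(1).
\]
\item $\xi_N=O_p(1)$, $\sqrt N\{\mu_N(W_0)-\theta_0\}=-A_0\xi_N+o_p(1)$, and $d_{\rm BL}\{\mathsf Q_N^{W_0},\mathcal N(0,V_0)\}\pto0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Jumps]\label{as:jump}
There are a constant $c\ge1$ and nonrandom sequences $0\le n\le cN$ and $1\le b_N=o(N^{1/4})$ with the following properties. The sample is $(\mathcal X,Y_1,\dots,Y_n)$, with $Y_i\in\mathbb R$, and the functions $h_i:\Theta\to\mathbb R$ depend on the sample only through $\mathcal X$.
\begin{enumerate}
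\item For a statistic $L_N=O_p(1)$, inequality \eqref{eq:jump} holds w.p.a.1.
\item Each $h_i$ is $C^2$ on $\U$, its gradient and Hessian have norm at most $c$ there, and $\|\nabla h_i(\theta_0)\|\ge1/c$.
\item Given $\mathcal X$ and $(Y_j)_{j\ne i}$, the variable $Y_i$ has a density bounded by $c$.
\item In any sample, replacing the value $y$ of $Y_i$ by any $y'\in\mathbb R$ changes $\Ch(\vt)$ by at most $cb_N/N$ for $\vt\in\U$. It changes $\mb(\theta)$ by at most $c\Delta_i(\theta)/N$ for $\theta\in\Theta$, where
\[
\Delta_i(\theta)=\min(|y-y'|,1)+\big|\one\{y\le h_i(\theta)\}-\one\{y'\le h_i(\theta)\}\big| .
\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:compare}
Assumption~A.1 of \citet{Tan26a} implies both assumptions above when $\U$ is a sufficiently small closed ball. Its part (2) gives our Assumption~\ref{as:basic}(1), and its parts (3) and (5) give our Assumption~\ref{as:basic}(3). Its part (4) gives our Assumption~\ref{as:basic}(2) with $\theta$ centered at $\mu_N(W)$. The center can be moved to $\theta_0$, because Lemma~A.2 of that paper and the expansion at $W_0$ give $\sup_\W\|\mu_N(W)-\theta_0\|=O_p(N^{-1/2})$. Finally, inversion is Lipschitz on $\W$, so its part (6) gives \eqref{eq:jump} with $n=0$ and $b_N=1$. The rest of Assumption~\ref{as:jump} is then void.
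\end{remark}

\begin{assumption}[Identification and local linearity]\label{as:prim}\leavevmode
\begin{enumerate}
\item $\xi_N=O_p(1)$ and, for every sequence $\delta_N\to0$,
\[
\sup_{\|\theta-\theta_0\|\le\delta_N}\frac{\sqrt N\,\|\mb(\theta)-\mb(\theta_0)-G_0(\theta-\theta_0)\|}{1+\sqrt N\|\theta-\theta_0\|}\pto0 .
\]
\item For every $\delta>0$, $\sup\{\|\mb(\theta)\|^{-1}:\theta\in\Theta,\ \|\theta-\theta_0\|\ge\delta\}=O_p(1)$.
\item $\pi$ is a probability density with finite fourth moment, continuous and positive at $\theta_0$.
\end{enumerate}
\end{assumption}

Parts (1) and (2) are conditions of the type used by \citet{PP89}.

\begin{assumption}[Independent step moments]\label{as:step}
The pairs $(X_i,Y_i)$ are independent and identically distributed, and \eqref{eq:step} holds with bounded $a$ and $d$. The estimator is $\Ch=N^{-1}\sum_im_im_i^\top-\mb\mb^\top$, and $\Theta=\U$. For a constant $c\ge1$ and every $x$:
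\begin{enumerate}
\item $h(x,\cdot)$ satisfies Assumption~\ref{as:jump}(2).
\item The conditional density $f(\cdot\mid x)$ of $Y_i$ is $c$-Lipschitz and bounded by $c$, and $f_0(x)\ge1/c$.
\end{enumerate}
Moreover, $\theta_0$ is the only zero of $g$, and $C$ is positive definite on $\Theta$. The prior density is bounded, and it is continuous and positive at $\theta_0$.
\end{assumption}

\subsection{Sensitivity to the weight and to the data}

Hellinger bounds for perturbed posteriors are familiar from \citet{Stu10}, and \citet[Lemma~A.2]{Tan26a} obtains one by differentiating along a path of weights. We need a version that involves only the two endpoints.

\begin{lemma}\label{le:sens}
Let $P$ and $P'$ be probability measures with densities $p$ and $p'\propto pe^{-\ell}$, where $\ell$ is real valued. Write $\|f\|_q=\|f\|_{L^q(P)}+\|f\|_{L^q(P')}$. If $\|f\|_2$ and $\|\ell\|_2$ are finite, then
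\[
\|\E_Pf-\E_{P'}f\|\le\tfrac14\|f\|_2\|\ell\|_2 .
\]
\end{lemma}

\begin{proof}
Let $H^2=\int(\sqrt p-\sqrt{p'})^2$. Factoring $p-p'$ and applying Cauchy--Schwarz gives $\int\|f\|\,|p-p'|\le H\|f\|_2$. The elementary inequality $4(\sqrt x-\sqrt y)^2\le(x-y)\log(x/y)$ gives
\[
4H^2\le\int(p-p')\ell\le H\|\ell\|_2,
\]
since $\log(p/p')-\ell$ is constant. Hence $H\le\|\ell\|_2/4$, and the claim follows.
\end{proof}

For $W,W'\in\W$, take $\ell=\frac N2\mb^\top(W'-W)\mb$, so that $\|\ell\|_2\le R_N^{1/2}\|W-W'\|$. Let $\kappa_N$ be the smallest Lipschitz constant of $\mu_N$ on $\W$. Choosing $f=\theta-\theta_0$, and then indicator functions, yields
\begin{equation}\label{eq:kappa}
\kappa_N\le R_N^{3/4}N^{-1/2},\qquad d_{\rm TV}(\Pi^W,\Pi^{W'})\le R_N^{1/2}\|W-W'\| .
\end{equation}

\subsection{Separation of the center from the jumps}\label{sec:sep}

Assumptions~\ref{as:basic} and~\ref{as:jump} are in force in this subsection. Define
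\[
Z_N(\vt,r)=\#\{i\le n:|Y_i-h_i(\vt)|\le r\}.
\]
Because each $h_i$ is $c$-Lipschitz on $\U$,
\begin{equation}\label{eq:nuZ}
\nu_N(\vt,\vt')\le Z_N(\vt,c\|\vt-\vt'\|).
\end{equation}
Successive conditioning in Assumption~\ref{as:jump}(3) also gives the following fact. Given $\mathcal X$ and the other $Y_j$, any $k$ of the $Y_i$ fall in a cube of side $l$ with probability at most $(cl)^k$.

\begin{lemma}\label{le:count}
There is a constant $c_1\ge1$ such that, w.p.a.1,
\begin{equation}\label{eq:count}
Z_N(\vt,r)\le c_1(Nr+\log N)\qquad\text{for all }\vt\in\U,\ r\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $\vt$ and $r$,
\[
\Pr\{Z_N(\vt,r)\ge k\}\le\binom nk(2cr)^k\le(2ec^2Nr/k)^k .
\]
This is at most $N^{-J-2}$ for $k=\lceil2e^2c^2Nr+(J+2)\log N\rceil$. Take a union bound over an $N^{-1}$-net of $\U$ with $O(N^J)$ points and over $r\in\{1/N,2/N,\dots,1\}$. For $r\le1/2$, the count $Z_N(\vt,r)$ is bounded by the count at a net point and a grid radius not exceeding $r+(c+1)/N$. For $r>1/2$, use $Z_N\le cN$.
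\end{proof}

Choose $\epsilon_N\to0$ so slowly that, w.p.a.1,
\begin{equation}\label{eq:eps}
\sup_\U\|\Ch-C\|+d_{\rm BL}\{\mathsf Q_N^{W_0},\mathcal N(0,V_0)\}\le\epsilon_N .
\end{equation}
Let $\mathcal G=\mathcal G_{N,M}$ be the set of samples that satisfy \eqref{eq:jump}, \eqref{eq:count}, \eqref{eq:eps}, $R_N\le M$, and $L_N\le M$. Then $\liminf_N\Pr(\mathcal G_{N,M})\to1$ as $M\to\infty$. For the rest of this subsection, $M$ is fixed and $N$ is large. The symbols $\lesssim$ and $o(\cdot)$ denote deterministic bounds that hold uniformly over $\mathcal G$.

On $\mathcal G$ we have $W_N(\U)\subset\W$. Therefore
\begin{equation}\label{eq:range}
\sup_{\vt\in\U}\|\T(\vt)-\theta_0\|\le M^{1/4}N^{-1/2},
\end{equation}
and $\T$ maps $\U$ into itself. Put $\lambda_N=\kappa_NL_Nb_N\max_{W\in\W}\|W\|^2$. The identity $W-W'=W(W'^{-1}-W^{-1})W'$, together with \eqref{eq:jump} and \eqref{eq:kappa}--\eqref{eq:count}, gives
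\begin{equation}\label{eq:near}
\|\T(\vt)-\T(\vt')\|\le\lambda_N\Big\{\|\vt-\vt'\|+\frac{\nu_N(\vt,\vt')}N\Big\}\lesssim\frac{b_N}{\sqrt N}\Big\{\|\vt-\vt'\|+\frac{\log N}N\Big\}.
\end{equation}
Define the reference point $\vh=\T^2(\theta_0)$. Starting from \eqref{eq:range} and applying \eqref{eq:near} twice, we obtain
\begin{equation}\label{eq:approx}
\|\T(\vh)-\vh\|\lesssim b_N(b_N+\log N)N^{-3/2}=o(1/N).
\end{equation}
By \eqref{eq:eps} and \eqref{eq:range}, we also have $\|W_N(\vh)-W_0\|=o(1)$.

\begin{lemma}\label{le:slab}
On $\mathcal G$, if $W\in\W$ and $\|W-W_0\|=o(1)$, then
\[
\sup_{i\le n,\ y\in\mathbb R}\Pi^W\{|h_i(\theta)-y|\le N^{-2/3}\}=o(1).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:kappa}, we may take $W=W_0$. By Markov's inequality, the ball $\|\theta-\theta_0\|\le N^{-1/3}$ has mass at least $1-MN^{-2/3}$. On this ball, $h_i$ is within $cN^{-2/3}$ of its linearization, whose slope has norm at least $1/c$. In the coordinate $\sqrt N\{\theta-\mu_N(W_0)\}$, the part of the set inside the ball therefore lies in a slab of width $O(N^{-1/6})$.

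Apply \eqref{eq:eps} to the function $\{1-\operatorname{dist}(\cdot,\text{slab})/\sqrt{\epsilon_N}\}_+$. Its expectation under $\mathcal N(0,V_0)$ is $O(N^{-1/6}+\sqrt{\epsilon_N})$, and its expectation under $\mathsf Q_N^{W_0}$ differs from this by at most $\sqrt{\epsilon_N}$.
\end{proof}

The next lemma is the key step. At a nonrandom center and with independent data, it would follow from the linear bound for empirical distribution functions of \citet{Dan45}. Here the center depends on every $Y_i$.

\begin{lemma}[Separation]\label{le:sep}
$\displaystyle\Gamma_N=\sup_{r>0}\frac{Z_N(\vh,r)}{Nr}=O_p(1)$.
\end{lemma}

\begin{proof}
Fix $0<\eta<\min\{1/(2c_1),1/(6ec^2)\}$. Let $\mathcal I$ be a set of $k$ indices, with $1\le k\le2c_1\log N$. Let $\mathcal A_{\mathcal I}$ be the set of samples in $\mathcal G$ for which
\[
|Y_i-h_i(\vh)|\le\eta k/N\qquad\text{for all }i\in\mathcal I .
\]
Take two samples in $\mathcal A_{\mathcal I}$ that differ only in $(Y_i)_{i\in\mathcal I}$, and mark quantities computed from the second by a prime. The samples have the same functions $h_i$, so
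\begin{equation}\label{eq:YY}
|Y_i-Y_i'|\le2\eta k/N+c\|\vh-\vh'\|,\qquad i\in\mathcal I .
\end{equation}
We show that the last term is $o(k/N)$, uniformly in $\mathcal I$ and in the two samples.

Let $W=W_N(\vh)$ and $W'=W_N'(\vh')$. Assumption~\ref{as:jump}(4), \eqref{eq:jump}, \eqref{eq:nuZ}, and \eqref{eq:count} give
\[
\|W-W'\|\lesssim b_N\{\|\vh-\vh'\|+N^{-1}\log N\}.
\]
By \eqref{eq:approx},
\[
\|\vh-\vh'\|\le\|\mu_N(W)-\mu_N'(W)\|+\kappa_N'\|W-W'\|+o(1/N).
\]
Since $\kappa_N'b_N\log N=o(1)$, it follows that
\begin{equation}\label{eq:fixedW}
\|\vh-\vh'\|\le2\|\mu_N(W)-\mu_N'(W)\|+o(1/N).
\end{equation}

Now apply Lemma~\ref{le:sens} to the quasi-posteriors of the two samples at the common weight $W$. Here
\[
\ell=\tfrac N2(\mb'-\mb)^\top W(\mb'+\mb),\qquad N\|\mb'-\mb\|\le c\sum_{i\in\mathcal I}\Delta_i\le2ck .
\]
Both samples lie in $\mathcal G$, and $k/N=o(N^{-1/2})$. Hence $\|\mb'+\mb\|_4\lesssim N^{-1/2}$ and $\|\theta-\theta_0\|_2\lesssim N^{-1/2}$. H\"older's inequality gives $\|\ell\|_2\lesssim N^{-1/2}\sum_{i\in\mathcal I}\|\Delta_i\|_4$, and \eqref{eq:fixedW} becomes
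\begin{equation}\label{eq:boot}
\|\vh-\vh'\|\lesssim\frac1N\sum_{i\in\mathcal I}\|\Delta_i\|_4+o(1/N).
\end{equation}

We use \eqref{eq:boot} twice. The trivial bound $\Delta_i\le2$ first gives $\|\vh-\vh'\|\lesssim k/N$. By \eqref{eq:YY}, this implies $|Y_i-Y_i'|\le N^{-2/3}$, and thus
\[
\Delta_i(\theta)\le N^{-2/3}+\one\{|h_i(\theta)-Y_i|\le N^{-2/3}\}.
\]
Lemma~\ref{le:slab}, applied to each sample, now gives $\|\Delta_i\|_4=o(1)$. A second use of \eqref{eq:boot} gives $\|\vh-\vh'\|=o(k/N)$.

Consequently, $|Y_i-Y_i'|\le3\eta k/N$ for all $i\in\mathcal I$, once $N$ exceeds a threshold that does not depend on $\mathcal I$ or on the samples. For fixed $\mathcal X$ and $(Y_j)_{j\notin\mathcal I}$, the section of $\mathcal A_{\mathcal I}$ therefore lies in a cube of side $3\eta k/N$. Thus $\Pr(\mathcal A_{\mathcal I})\le(3c\eta k/N)^k$, and
\[
\Pr\{\mathcal G,\ Z_N(\vh,\eta k/N)\ge k\}\le\binom nk\Big(\frac{3c\eta k}N\Big)^k\le(3ec^2\eta)^k .
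\]
For $k>2c_1\log N$, the event on the left is empty by \eqref{eq:count}.

Summing over $k$, we find that $Z_N(\vh,\eta k/N)<k$ for all $k\ge1$, outside an event of probability at most $\Pr(\mathcal G^c)+6ec^2\eta$. Outside that event, $Z_N(\vh,r)=k\ge1$ forces $r>\eta k/N$, so $\Gamma_N\le1/\eta$. Taking $M$ large and $\eta$ small completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

We construct a fixed point in a ball that no surface meets, and then show that it attracts all of $\U$.

\begin{proof}
Since $M$ was arbitrary in Section~\ref{sec:sep}, the following hold w.p.a.1: $W_N(\U)\subset\W$, $\T(\U)\subset\U$, and the first inequality in \eqref{eq:near}. Moreover,
\[
\lambda_N=O_p(b_NN^{-1/2}),\qquad \sup_\U\|\T-\theta_0\|=O_p(N^{-1/2}),\qquad \|\T(\vh)-\vh\|=o_p(1/N).
\]

(a) Let $r_N=1/\{cN(\Gamma_N+1)\}$, and let $\mathcal B$ be the closed ball of radius $r_N$ about $\vh$. It lies in $\U$ w.p.a.1. We have $Z_N(\vh,cr_N)\le\Gamma_N/(\Gamma_N+1)<1$, so all indicators are constant on $\mathcal B$. Thus $\T$ is $\lambda_N$-Lipschitz on $\mathcal B$.

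Lemma~\ref{le:sep} gives $1/(Nr_N)=O_p(1)$. Hence, w.p.a.1, $\lambda_N\le1/2$ and $\|\T(\vh)-\vh\|\le r_N/4$. Then $\T$ is a contraction of the concentric ball of radius $r_N/2$ into itself, and Banach's theorem gives a fixed point $\vs$ in that ball.

For $\vt\in\mathcal B$, we have $\nu_N(\vt,\vs)=0$. For $\vt\in\U\setminus\mathcal B$, we have $\nu_N(\vt,\vs)=\nu_N(\vt,\vh)$ and $\|\vt-\vh\|\le2\|\vt-\vs\|$. In both cases, \eqref{eq:nuZ} gives
\begin{equation}\label{eq:calm}
\nu_N(\vt,\vs)\le2c\,\Gamma_NN\|\vt-\vs\|\qquad\text{for all }\vt\in\U .
\end{equation}
Substitution in \eqref{eq:near} proves \eqref{eq:attract} with
\begin{equation}\label{eq:rho}
\rho_N=\lambda_N(1+2c\,\Gamma_N)=\kappa_Nb_N\,O_p(1).
\end{equation}
Since $\rho_N<1$ w.p.a.1, there is no other fixed point in $\U$. If $n=0$, then $\rho_N=\lambda_N$, and \eqref{eq:near} is the contraction property.

(b) This step follows \citet{Tan26a}. We have $\vs=\mu_N(W_N^\star)=\theta_0+O_p(N^{-1/2})$, so Assumption~\ref{as:basic}(1) gives $W_N^\star\pto W_0$. By \eqref{eq:kappa},
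\[
\sqrt N\{\vs-\mu_N(W_0)\}\pto0,\qquad d_{\rm TV}(\Pi^{W_N^\star},\Pi^{W_0})\pto0 .
\]
The expansion and the Gaussian approximation now follow from Assumption~\ref{as:basic}(3). The fourth moment of $\mathsf Q_N^{W_N^\star}$ is at most $16R_N$. Truncating its second moments at radius $r$ therefore costs $r^{-2}O_p(1)$, which gives convergence of the covariance. The last assertion follows from $A_0C_0A_0^\top=V_0$.

(c) We have $\sup_\U\|\T-\vs\|=O_p(N^{-1/2})$. Two applications of \eqref{eq:attract} give
\[
\sup_{\vt\in\U}\|\T^3(\vt)-\vs\|=O_p(b_N^2N^{-3/2})=o_p(1/N).
\]
By \eqref{eq:calm}, the integer $\sup_\vt\nu_N\{\T^3(\vt),\vs\}$ is zero w.p.a.1. For a step estimator, this means $W_N\{\T^3(\vt)\}=W_N^\star$, and hence $\T^4(\vt)=\vs$. If $b_N=1$ and $\vt^{(0)}$ is consistent, then $\|\vt^{(2)}-\vs\|\le\rho_N^2\,o_p(1)=o_p(1/N)$. The same argument then applies one update earlier.
\end{proof}

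\subsection{Proof of Theorem~\ref{th:global}}

Write $t=\sqrt N(\theta-\theta_0)$ and $v_N(t)=\sqrt N\,\mb(\theta)$. Under $\Pi^W$, the density $p_N^W$ of $t$ is proportional to
\[
k_N(t)=\exp\{-v_N(t)^\top Wv_N(t)/2\}\,\pi(\theta)/\pi(\theta_0),
\]
taken to be zero outside $\Theta$. Let $v_N^0(t)=\xi_N+G_0t$ and $k_N^0(t)=\exp\{-v_N^0(t)^\top Wv_N^0(t)/2\}$. Normalizing $k_N^0$ gives the Gaussian density $\phi_N^W$ with mean $-A(W)\xi_N$ and covariance $(G_0^\top WG_0)^{-1}$. The following lemma is the argument of \citet{CH03}, made uniform in the weight and extended to the derivative.

\begin{lemma}\label{le:gauss}
Let Assumption~\ref{as:prim} hold, and let $\W$ be any compact set of positive definite matrices. For every polynomial $P$ of degree at most four,
\begin{equation}\label{eq:gauss}
\sup_{W\in\W}\int\big|P(t,v_N)\,p_N^W-P(t,v_N^0)\,\phi_N^W\big|\,dt\pto0 .
\end{equation}
Moreover, $\mu_N$ is continuously differentiable. Uniformly over $W\in\W$ and symmetric $H$ with $\|H\|\le1$,
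\begin{equation}\label{eq:deriv}
\begin{aligned}
\sqrt N\{\mu_N(W)-\theta_0\}&=-A(W)\xi_N+o_p(1),\\
\sqrt N\,D\mu_N(W)[H]&=-DA(W)[H]\,\xi_N+o_p(1).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
By Assumption~\ref{as:prim}(2) and a diagonal argument, there is $\delta_N\to0$ with $\sqrt N\delta_N\to\infty$ such that, w.p.a.1, $\|\mb(\theta)\|\ge N^{-1/4}$ whenever $\|\theta-\theta_0\|\ge\delta_N$. By Assumption~\ref{as:prim}(1), there is $\epsilon_N'\to0$ such that, w.p.a.1,
\[
\|v_N(t)-v_N^0(t)\|\le\epsilon_N'(1+\|t\|)\qquad\text{for }\|t\|\le\sqrt N\delta_N .
\]
Work on these events and on $\{\|\xi_N\|\le M\}$. Below, $\alpha>0$ is a small constant, and all bounds are uniform over these samples and over $W\in\W$.

On $\|t\|>\sqrt N\delta_N$, we have $\|v_N\|\ge N^{1/4}$. Since the prior has a finite fourth moment, the integral of $|P(t,v_N)|k_N$ over this region is $O(N^{2+J/2}e^{-\alpha\sqrt N})$. The integral of $|P(t,v_N^0)|k_N^0$ over the same region is a Gaussian tail and also tends to zero.

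On $\|t\|\le\sqrt N\delta_N$, both $\|v_N\|$ and $\|v_N^0\|$ lie between $\alpha\|t\|-1/\alpha$ and $(1+\|t\|)/\alpha$, and $\pi(\theta)/\pi(\theta_0)\to1$ uniformly. Thus $P(t,v_N)k_N$ and $P(t,v_N^0)k_N^0$ have a common integrable envelope, and their difference tends to zero uniformly on bounded sets. Their $L^1$ distance therefore tends to zero. The case $P=1$ controls the normalizing constants, as $\int k_N^0$ is bounded away from zero. Since $M$ is arbitrary, \eqref{eq:gauss} follows. Taking $P$ to be a coordinate of $t$ gives the first line of \eqref{eq:deriv}.

The function $\|v\|^2e^{-v^\top Wv/2}$ is bounded, locally uniformly in $W$, and the prior has a finite mean. We may therefore differentiate under the integral to obtain the covariance identity used by \citet{Tan26a}:
\begin{equation}\label{eq:cov}
\sqrt N\,D\mu_N(W)[H]=-\tfrac12\Cov_W(t,\;v_N^\top Hv_N).
\end{equation}
The same identity, with $\phi_N^W$ and $v_N^0$, gives the derivative of $-A(W)\xi_N$. By \eqref{eq:gauss}, the two covariances differ by $o_p(1)$ uniformly.
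\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
(a) Let $\W$ consist of the symmetric matrices with spectrum in $[\epsilon,1/\epsilon]$. For small $\epsilon$, its interior contains $C(\vt)^{-1}$ for all $\vt\in\U$. Lemma~\ref{le:gauss} gives parts (2) and (3) of Assumption~\ref{as:basic}, so Theorem~\ref{th:main} applies. Convergence in total variation follows from \eqref{eq:gauss} and \eqref{eq:deriv} at $W=W_N^\star$, together with $W_N^\star\pto W_0$.

(b) When $K=J$, the matrix $A(W)=G_0^{-1}$ does not depend on $W$. By \eqref{eq:deriv} and convexity of $\W$, $\kappa_N=o_p(N^{-1/2})$. By \eqref{eq:rho}, $\sup_\U\|\T^2-\vs\|\le\rho_N^2\operatorname{diam}(\U)=o_p(1/N)$. Now use \eqref{eq:calm} as in the proof of Theorem~\ref{th:main}(c).

(c) The chain rule and \eqref{eq:deriv} give
\[
\sup_\U\|\sqrt N\,D\T-DF_{\xi_N}\|\pto0 .
\]
Since $\U$ is convex with nonempty interior, $\Lip(\T)=\max_\U\|D\T\|$. The continuous mapping theorem gives the first limit. Integrating $D\T$ along the segment from $\vs$ to $\vt^{(0)}$ gives $\sqrt N(\vt^{(1)}-\vs)=F_{\xi_N}(\vt^{(0)})+o_p(1)$. For $s\ge1$, the segment from $\vs$ to $\vt^{(s)}$ shrinks to $\theta_0$, so
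\[
\sqrt N(\vt^{(s+1)}-\vs)=\{B_{\xi_N}+o_p(1)\}(\vt^{(s)}-\vs).
\]
Induction gives the second limit. If $A\{C(\cdot)^{-1}\}$ is not constant, one of its directional derivatives is a nonzero matrix. The product of that matrix with $\xi$ is nonzero almost surely.

(d) We use a Laplace expansion, in the spirit of \citet{TK86}, with the moments as coordinates. Let $\sigma$ be the smallest singular value of $G_0$. Shrink the ball so that $\pi>0$ and $\|Dg-G_0\|\le\sigma/4$ on it. Then $\|D\mb-G_0\|\le\sigma/2$ on the ball w.p.a.1. By the inverse function theorem, there is a fixed $r>0$ such that, w.p.a.1, $\mb$ is injective on the ball and has an inverse $\psi_N$ on $\{\|z\|\le r\}$. On that set $\psi_N\pto\psi$ in $C^2$, and hence $\varpi_N=(\pi\circ\psi_N)|\det D\psi_N|\pto\varpi$ in $C^1$.

Outside $\psi_N(\{\|z\|\le r\})$, we have $\|\mb\|\ge N^{-1/4}$ w.p.a.1. As in Lemma~\ref{le:gauss}, the contribution of that region is smaller than any power of $1/N$. On the remaining region, $v=\sqrt N\,\mb(\theta)$ has density proportional to $e^{-v^\top Wv/2}\varpi_N(v/\sqrt N)$ on $\|v\|\le r\sqrt N$. Taylor's theorem gives
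\[
N\{\psi_N(v/\sqrt N)-\psi_N(0)\}\frac{\varpi_N(v/\sqrt N)}{\varpi_N(0)}=\sqrt N\,D\psi_N(0)v+\beta(vv^\top)+e_N(v)\|v\|^2 .
\]
Here $e_N$ is $O_p(1)$ uniformly on $\|v\|\le r\sqrt N$ and $o_p(1)$ uniformly on bounded sets. The first term on the right is odd, so it integrates to zero against any even function.

Let $\zeta\sim\mathcal N(0,W^{-1})$. For $P(v)=1$ and $P(v)=v^\top Hv$, we obtain, uniformly in $W\in\W$ and $\|H\|\le1$,
\[
N\,\E_W[\{\theta-\psi_N(0)\}P(v)]\pto\E\{\beta(\zeta\zeta^\top)P(\zeta)\},\qquad \E_WP(v)\pto\E P(\zeta).
\]
Since $\Cov(\zeta\zeta^\top,\zeta^\top H\zeta)=2W^{-1}HW^{-1}$, identity \eqref{eq:cov} yields
\[
N\,D\mu_N(W)[H]\pto-\beta(W^{-1}HW^{-1})
\]
uniformly. Take $W=W_N(\vt)$ and $H=-W\,D\Ch(\vt)[u]\,W$. Then $\sup_\U\|N\,D\T-D(\beta\circ C)\|\pto0$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:poisson}}

There are three steps. We reduce the third iterate to a sum of jumps, show that rounded data determine the fixed point up to $o_p(1/N)$, and obtain a Poisson limit conditionally on the rounded data.

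\begin{proof}
\emph{Step 1: Reduction to a sum of jumps.}
Put $h_i=h(X_i,\cdot)$. Assumption~\ref{as:jump} holds with $n=N$ and $b_N=1$, after enlarging $c$ if necessary, because $a$ and $d$ are bounded. Clearly $\Ch$ is a step estimator. The functions $g$ and $C$ are continuously differentiable, and
\begin{equation}\label{eq:DC}
DC(\theta_0)[u]=\int f_0\,(\dot h^\top u)\,\Psi\,dP_X .
\end{equation}
Compactness, uniqueness of the zero, and the rank condition imply that $\|g(\theta)\|/\|\theta-\theta_0\|$ is bounded above and away from zero on $\Theta\setminus\{\theta_0\}$.

As $\theta_j$ runs through a $\delta$-net of $\Theta$, the pairs $\one\{y\le h(x,\theta_j)\pm c\delta\}$ give $O(\delta^{-J})$ brackets of $L^2$ size $O(\sqrt\delta)$ for the indicators. A class with a finite $L^2$ bracketing entropy integral is Donsker \citep[Theorem~19.5]{vdV98}. The entries of $m_i(\theta)$ and $m_i(\theta)m_i(\theta)^\top$ therefore form Donsker classes, and they are $L^2$-continuous in $\theta$. This gives Assumptions~\ref{as:basic}(1) and~\ref{as:prim}, the limit $\xi_N\rightsquigarrow\xi$, and $\sqrt N\sup_\Theta\|\mb-g\|=O_p(1)$. Asymptotic equicontinuity also gives, for any root-$N$ consistent $\vt$ and $\vt'$,
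\begin{equation}\label{eq:equi}
\Ch(\vt)-\Ch(\vt')=DC(\theta_0)[\vt-\vt']+o_p(N^{-1/2}).
\end{equation}

For any consistent $\vt$, put $E_N=\Ch(\vt)-\Ch(\vs)$, so that $W_N(\vt)-W_N^\star=-W_N(\vt)E_NW_N^\star$. Integrating \eqref{eq:deriv} between these two weights gives
\begin{equation}\label{eq:lin}
\sqrt N\{\T(\vt)-\vs\}=\mathsf L_{\xi_N}(E_N)+o_p(1)\|E_N\| .
\end{equation}
By \eqref{eq:deriv}, \eqref{eq:equi}, and \eqref{eq:lin},
\begin{equation}\label{eq:first2}
\begin{aligned}
\sqrt N(\vt^{(1)}-\vs)&=F_{\xi_N}(\vt^{(0)})+o_p(1),\\
N(\vt^{(2)}-\vs)&=B_{\xi_N}F_{\xi_N}(\vt^{(0)})+o_p(1).
\end{aligned}
\end{equation}
Define
\[
\nu^{(2)}=\nu_N(\vt^{(2)},\vs),\qquad S_N=\sum_i\Psi(X_i)\{I_i(\vt^{(2)})-I_i(\vs)\}.
\]
By \eqref{eq:calm}, $\nu^{(2)}=O_p(1)$. The centering term $\mb\mb^\top$ thus differs by $O_p(N^{-3/2})$ between $\vt^{(2)}$ and $\vs$. Hence $N\{\Ch(\vt^{(2)})-\Ch(\vs)\}=S_N+o_p(1)$, and \eqref{eq:lin} gives
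\begin{equation}\label{eq:third}
N^{3/2}(\vt^{(3)}-\vs)=\mathsf L_{\xi_N}(S_N)+o_p(1).
\end{equation}
Steps 2 and 3 prove that
\begin{equation}\label{eq:goal}
(\xi_N,S_N,\nu^{(2)})\rightsquigarrow(\xi,S,|\mathcal P|),
\end{equation}
where points of $\mathcal P$ are counted with multiplicity.

\medskip
\emph{Step 2: Rounding.}
Let $w=N^{-5/6}$ and $\widetilde Y_i=w\lfloor Y_i/w\rfloor$. Let $\mathcal F$ be the $\sigma$-field generated by $(X_i,\widetilde Y_i)_{i\le N}$. A tilde marks a statistic computed from this rounded sample. Call a sample \emph{compatible} if it has the same rounding. Among compatible samples, $I_i(\theta)$ can vary only for $\theta$ in
\[
\mathcal S_i=\{\theta\in\Theta:\widetilde Y_i\le h_i(\theta)<\widetilde Y_i+w\}.
\]
Lemma~\ref{le:count} gives, w.p.a.1,
\begin{equation}\label{eq:cover}
\sup_\theta\sum_i\one_{\mathcal S_i}(\theta)\le2c_1Nw .
\end{equation}
On this $\mathcal F$-measurable event, $\mb$ and $\Ch$ vary by $O(w)=o(N^{-1/2})$ over compatible samples, uniformly in $\theta$. In particular, $\widetilde\xi_N=\xi_N+o_p(1)$.

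Let $W^\circ=\widetilde W_N(\theta_0-N^{-1/2}A_0\widetilde\xi_N)$, replaced by $W_0$ if it is undefined or lies outside $\W$. This matrix is $\mathcal F$-measurable. Theorem~\ref{th:main}(b) and \eqref{eq:equi} give $W^\circ-W_N^\star=o_p(N^{-1/2})$. By \eqref{eq:kappa},
\[
\vs=\mu_N(W^\circ)+o_p(1/N).
\]

Let $\mathcal H_M\in\mathcal F$ be the event that \eqref{eq:cover} holds and that the rounded sample moments are uniformly within $M/\sqrt N$ of $g$. Then $\liminf_N\Pr(\mathcal H_M)\to1$ as $M\to\infty$. On $\mathcal H_M$, for large $N$, every compatible sample satisfies $\|v_N(t)-\sqrt Ng(\theta)\|\le M+1$. By the two-sided bound on $\|g\|$ and the conditions on the prior, its kernel $k_N$ at weight $W^\circ$ satisfies
\[
\int k_N\gtrsim1,\qquad k_N(t)\lesssim e^{-2\alpha\|t\|^2},
\]
for a sufficiently small $\alpha>0$.

Moving $Y_i$ within its rounding interval changes $v_N$ by $O(N^{-1/2})$ on $\mathcal S_i$ and leaves it unchanged elsewhere. By the mean value theorem, $k_N$ changes by $O(N^{-1/2})e^{-2\alpha\|t\|^2}\one_{\mathcal S_i}$. Hence $\mu_N(W^\circ)=\theta_0+N^{-1/2}\int tk_N/\int k_N$ changes by $O(\omega_i/N)$, where
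\[
\omega_i=\int e^{-\alpha\|t\|^2}\one_{\mathcal S_i}(\theta_0+t/\sqrt N)\,dt .
\]
By \eqref{eq:cover}, $\sum_i\omega_i\lesssim Nw$. We also have $\max_i\omega_i\lesssim\sqrt Nw$. Indeed, on $\|\theta-\theta_0\|\le\sqrt w$, linearizing $h_i$ places $\mathcal S_i$ in a slab of width $O(w)$ in $\theta$. The complement of that ball contributes $O(e^{-\alpha Nw/2})$.

Given $\mathcal F$, the $Y_i$ are independent. By the Efron--Stein inequality \citep{Ste86}, a function of independent variables that changes by at most $c_i$ with its $i$th argument has variance at most $\frac12\sum_ic_i^2$. Put $\bar\vt=\E\{\mu_N(W^\circ)\mid\mathcal F\}$. On $\mathcal H_M$,
\[
\E\{\|\mu_N(W^\circ)-\bar\vt\|^2\mid\mathcal F\}\lesssim N^{-2}\sum_i\omega_i^2\lesssim N^{-2}N^{3/2}w^2=N^{-13/6}.
\]
Set $\bar u=B_{\widetilde\xi_N}F_{\widetilde\xi_N}(\vt^{(0)})$. Using \eqref{eq:first2}, we conclude that
\begin{equation}\label{eq:meas}
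\vs=\bar\vt+o_p(1/N),\qquad \vt^{(2)}=\bar\vt+\bar u/N+o_p(1/N),
\end{equation}
where $\bar\vt$ and $\bar u$ are $\mathcal F$-measurable.

\medskip
\emph{Step 3: The Poisson limit.}
Let $\Phi_i$ be the distribution function of $Y_i$ given $(X_i,\widetilde Y_i)$. For nonrandom $\vt$ and $u$ with $\|\vt-\theta_0\|\le N^{-1/4}$ and $\|u\|\le M$, define
\[
p_i^\pm(\vt,u)=\big[\Phi_i\{h_i(\vt+u/N)\}-\Phi_i\{h_i(\vt)\}\big]_\pm,
\]
where $x_\pm=\max(\pm x,0)$. This is the conditional probability that $I_i(\vt+u/N)-I_i(\vt)=\pm1$.

The density conditions imply that $\Phi_i$ is $O(1/w)$-Lipschitz on a neighborhood of $h_i(\theta_0)$ of fixed radius. Therefore $p_i^\pm\lesssim1/(Nw)=N^{-1/6}$, and $p_i^\pm$ is $O(1/w)$-Lipschitz in $(\vt,u)$. The pairs $(X_i,p_i^\pm)$ are independent and identically distributed over $i$, and uniformly
\[
N\,\E(p_i^\pm\mid X_i)=f_0(X_i)\{\dot h(X_i)^\top u\}_\pm+o(1).
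\]
For a bounded measurable $\varphi$, the sum $\sum_i\varphi(X_i)p_i^\pm$ thus has summands and variance of order $N^{-1/6}$. Bernstein's inequality bounds the probability of any fixed deviation from its mean by $2\exp(-\alpha'N^{1/6})$ for some $\alpha'>0$. The sum is $O(N^{11/6})$-Lipschitz in $(\vt,u)$, so a union bound over an $N^{-2}$-net gives
\begin{equation}\label{eq:ulln}
\sup_{\vt,u}\Big|\sum_i\varphi(X_i)p_i^\pm(\vt,u)-\int\varphi f_0\,(\dot h^\top u)_\pm\,dP_X\Big|\pto0 .
\end{equation}

For fixed $\epsilon>0$, the same argument gives
\[
\sup_\vt\sum_i\big[\Phi_i\{h_i(\vt)+\epsilon/N\}-\Phi_i\{h_i(\vt)-\epsilon/N\}\big]\le2c\epsilon+o_p(1).
\]
Hence $\limsup_N\Pr\{Z_N(\vt,\epsilon/N)\ge1\}\le2c\epsilon$ for every $\mathcal F$-measurable root-$N$ consistent $\vt$. As $\epsilon$ is arbitrary, \eqref{eq:nuZ} and \eqref{eq:meas} show that, w.p.a.1, $S_N$ and $\nu^{(2)}$ are unchanged when $(\vs,\vt^{(2)})$ is replaced by $(\bar\vt,\bar\vt+\bar u/N)$.

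Make this replacement. For a symmetric matrix $T$ and a real number $q$, put $\varphi^\pm=\exp[\mathrm i\{q\pm\operatorname{tr}(T\Psi)\}]-1$. The conditional characteristic function of $(S_N,\nu^{(2)})$ given $\mathcal F$ is
\[
\prod_i\Big\{1+\sum_\pm\varphi^\pm(X_i)\,p_i^\pm(\bar\vt,\bar u)\Big\}=\exp\Big\{\sum_\pm\int\varphi^\pm f_0\,(\dot h^\top\bar u)_\pm\,dP_X\Big\}+o_p(1).
\]
The equality uses \eqref{eq:ulln}, $\max_ip_i^\pm=o_p(1)$, and $\sum_ip_i^\pm=O_p(1)$. The exponential is the characteristic function of $(S,|\mathcal P|)$ when $u_2=\bar u$. It is a bounded continuous function of $\widetilde\xi_N$. Multiplying by $\exp(\mathrm iz^\top\widetilde\xi_N)$ and taking expectations proves \eqref{eq:goal}.

The joint limit in the theorem follows from \eqref{eq:first2}--\eqref{eq:goal}. If $\nu^{(2)}=0$, then $\vt^{(3)}=\vs$, and $\Pr(\nu^{(2)}=0)\to\E e^{-\Lambda(u_2)}$. This is the lower bound in \eqref{eq:three}. The upper bound is the portmanteau theorem applied to the closed set $\{0\}$.

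By \eqref{eq:DC}, $\E(u_3\mid\xi)=B_\xi u_2=B_\xi^2u_1$. Thus $\Pr(u_3=0)=1$ forces $B_\xi^2u_1=0$ almost surely. Finally, under the no-atom condition, $u_3$ is a sum of $k$ independent atomless vectors given $\xi$ and $|\mathcal P|=k\ge1$. It is then nonzero almost surely, and the two bounds in \eqref{eq:three} agree.
\end{proof}

\subsection{Monte Carlo error and stopping}\label{sec:mc}

Suppose that the computed centers lie in $\U$ and satisfy $\check\vt^{(s+1)}=\T(\check\vt^{(s)})+e^{(s)}$. On the event in Theorem~\ref{th:main}(a), with $\rho_N<1$, inequality \eqref{eq:attract} and the triangle inequality give
\[
\|\check\vt^{(s+1)}-\vs\|\le\frac{\rho_N\|\check\vt^{(s+1)}-\check\vt^{(s)}\|+\|e^{(s)}\|}{1-\rho_N}.
\]
The stopping bound of \citet{Tan26a} therefore remains valid for discontinuous weights.

For a step estimator with $b_N=1$, suppose that $e^{(s)}=o_p(N^{-s/2})$ for $s=0,1,2$. Three applications of \eqref{eq:attract} give $\check\vt^{(3)}-\vs=o_p(1/N)$. By \eqref{eq:calm}, $W_N(\check\vt^{(3)})=W_N^\star$ w.p.a.1. The fourth simulation run then has exactly the calibrated quasi-posterior as its target, despite the Monte Carlo error in the first three.

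\end{document}
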